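# TailMark: Lossless and Unremovable Model-Embedded Watermarks from Long-Tail Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark placed in the weights of a language model is usually paid for in quality. MarkTune lowers this price by measuring quality against human text rather than against the imperfect base model. We prove that on long-tailed data the price can be zero, even when the base model is globally optimal. In our setting, entities with arbitrary frequencies and attributes receive random names, and the architecture and training algorithm are unrestricted. Our scheme, TailMark, passes names through a small keyed circuit before training, so that the key decides which errors the model makes on rare entities. For every key, the loss is at most that of the unwatermarked model. Under Zipf frequencies, any model derived from the released weights whose excess loss is within a constant factor of the information-theoretic optimum $L$ is detected at level $\alpha$ from $O(\log(1/\alpha)/L)$ documents. The guarantee holds against unbounded white-box attackers, including those who retrain from scratch on the model's outputs or look up a constant fraction of the facts it knows. The number of documents and the number of tolerated lookups are both optimal up to constants.

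## 1 Introduction

The user of an open-weight language model controls decoding, so a watermark has to be carried by the model itself. GaussMark [2] does this with Gaussian weight noise, and a stronger signal requires more damage to the model. Zhao, Wu and Block [1] argue that this accounting is too pessimistic. The base model is already imperfect, and there may be very different models of equal quality. Their method, MarkTune, searches for one by rewarding the detector's statistic while regularizing toward human text or a stronger model.

Their experiments support this view, but two questions remain. The first is whether an imperfect model really has room for a watermark, or whether fine-tuning merely improves the model and spends the improvement. In the linear-softmax regime that they analyze, an optimally trained model has no room at all (Proposition 3.1). The second, which they leave open, is whether a model-embedded watermark can survive an attacker who trains a new model on its outputs.

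*Can the best model of a given size be watermarked with no increase in loss, so that every capable model derived from it is detectable?*

**Our contribution.** We show that it can, in a long-tailed model of language of the kind used to study scaling laws and hallucination.

- *Methodology.* A model with limited memory must guess on rare entities. TailMark lets the key choose the guesses by permuting names before training. It treats the architecture and trainer as black boxes, and adds a circuit of size polynomial in the length of a name and in $\log(1/\alpha)$.
- *Theory.* Every keyed model has loss at most that of the base model, and the test controls Type I error for all key-independent text (Proposition 3.2). One detector catches every attack that retains a constant fraction of the model's knowledge, provided the model uses a bounded number of bits per known fact (Theorem 4.1). The central step shows that capable models built from the same weights cannot all hallucinate differently.
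- *Optimality.* Under Zipf frequencies, no scheme of comparable loss can use fewer documents or tolerate more lookups, up to constants (Corollary 4.2 and Proposition 4.3).

These results are information-theoretic, and the constants in the robustness theorem are large. Appendix B discusses their scope.

### 1.1 Related Work

Model-embedded watermarks have been built by editing weights [2, 3, 4] and by training [1, 5]. Their durability has mostly been studied experimentally [6]. Christ et al. [3] prove unremovability when the attacker's posterior over the original weights is Gaussian, and their guarantee for text covers attacks on the last-layer biases. Shekhar et al. [7] bound the evidence that survives a bounded change of logits. These schemes all perturb the model's predictions without a guarantee that the loss stays as low. In the other direction, Zhang et al. [8] remove watermarks using quality and perturbation oracles. In our setting we determine the order of the number of ground-truth queries that removal requires.

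Closest to our scheme is that of Kuditipudi et al. [9], who use the order of the training data as a key and so leave training unchanged. Our detector uses their permutation test with retrained copies. They establish power empirically, and their signal is absent for a trainer that ignores data order, such as an exact loss minimizer.

Our data model follows work on scaling laws and arbitrary facts [10, 11, 12]. That limited memory forces false positives goes back to Carter et al. [13]. Guo and Li [14] develop this into a rate-distortion theory of hallucination, using random relabeling as a proof device. Lemma A.2(b) is a bound of this type for one model. We need more, namely that *different* models derived from the same weights share their errors. Li [15] uses shared wrong answers as empirical evidence of model lineage. Naor and Yogev [16] place a keyed permutation in front of a Bloom filter, but theirs must remain secret, whereas ours is released.

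## 2 Preliminaries

**Long-tailed data.** There are $M$ entities. Entity $i$ has frequency $w_i$ and a true response distribution $P_i$ on a finite set $\mathcal Y$. These are fixed and arbitrary, and a response may be a whole passage. Names are strings in $\mathcal X=\{0,1\}^u$, where $u\ge4$ and $M\le 2^u-2$.

Let $\Omega$ be the set of injections $[M]\to\mathcal X$. The *naming* $x$ is uniform on $\Omega$, which expresses that a name says nothing about its bearer. A human document is a pair $(x_i,y)$ with $i\sim w$ and $y\sim P_i$.

**Models and training.** A model is a map $p:\mathcal X\to\Delta(\mathcal Y)$. It *writes documents under* $\mu\in\Delta([M])$ by drawing $i\sim\mu$ and $y\sim p(\cdot\mid x_i)$, independently for each document. Its excess cross-entropy is
$$L_x(p)=\sum_i w_i\,\mathrm{KL}\big(P_i\,\|\,p(\cdot\mid x_i)\big).$$
An *$R$-bit architecture* is any family $\{p_\theta\}_{\theta\in\Theta}$ with $|\Theta|\le2^R$. A *trainer* is any map $\mathcal T:\Omega\to\Theta$. Examples are gradient descent with its sample and seeds fixed, and exact minimization of $L_x$. The base model is $p_{\mathcal T(x)}$.

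**Hypothesis testing.** The detector knows $x$ and the key. Under the null hypothesis, the documents are independent of the key and the detector's coins, given $x$. This covers human text and text from the base model. A test has level $\alpha$ if, for every $x$ and every such source, it flags with probability at most $\alpha$.

**Open-weight attacks.** An attacker receives the released model, including its key. It knows the whole setup except $x$ and the detector's coins, and its computation is unlimited. It may make $d$ adaptive *queries*, each asking either for the name of an entity or for the entity, if any, that bears a given name. It outputs a model $\hat p$ of any size or form.

Quantization, pruning, distillation and retraining on generated text need no queries. Since the attacker knows every $P_i$, one query also supplies a perfect quality oracle for one name.

**Random reversible circuits.** A random gate applies a uniform permutation of $\{0,1\}^3$ to three random coordinates of a name. Let $\rho_G$ be the law of a circuit of $G$ independent gates, viewed as a permutation of $\mathcal X$. Building on Kassabov [17], Chen et al. [18, Theorem 1.1] prove that there is an absolute constant $c_0>0$ such that, for all $u\ge4$ and $t\ge1$,
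$$\big\|\mathbb E_{\xi\sim\rho_1}\Pi_\xi^{\otimes t}-\mathbb E_{\xi\sim\mathrm{Alt}(\mathcal X)}\Pi_\xi^{\otimes t}\big\|_{\rm op}\le1-c_0u^{-3},$$
where $\Pi_\xi$ is the permutation matrix. Take $t=M$. The alternating group is transitive on $\Omega$, so on functions on $\Omega$ the second operator is the projection onto constants. Hence every $F:\Omega\to[0,1]$ satisfies
$$\mathbb E_x\Big(\mathbb E_{\xi\sim\rho_G}F(\xi\circ x)-\mathbb EF\Big)^2\le\varepsilon^2,\qquad \varepsilon:=(1-c_0u^{-3})^G. \tag{1}$$

## 3 TailMark: Keying the Errors That a Model Must Make

We begin by showing that imperfection alone does not make watermarking cheap.

**Proposition 3.1.** *Fix $x$ and a linear-softmax family $p_\theta(y\mid z)\propto\exp\langle\theta,\Phi(z,y)\rangle$ with unrestricted real weights. Suppose $\theta_0$ minimizes $L_x$, and keyed weights satisfy $\mathbb E_\xi L_x(p_{\theta(\xi)})\le L_x(p_{\theta_0})+\epsilon$. Then a level-$\alpha$ test on $n$ documents written under $w$ has power at most $\alpha+\sqrt{n\epsilon/2}$.*

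In this regime, detection requires $\Omega(1/\epsilon)$ documents however large the base model's own error is.

**Design motivation.** To use the existing error, we need many models that are equally good but err in different places. Renaming the entities gives a learning problem with the same distribution as the original. We can therefore train on renamed data and apply the same renaming to each prompt. A uniformly random renaming would take more bits to store than the model itself. By (1), a short circuit can replace it, even when the trainer is computationally unbounded.

Fix error probabilities $\alpha,\beta\in(0,1/2]$ and a number $q$ of documents. Throughout, set
$$\delta=\alpha\beta^3/1024,$$
and take the smallest $G$ for which $\varepsilon\le2\delta|\mathcal Y|^{-q}$. Thus
$$G=O\big(u^3(q\log|\mathcal Y|+\log(1/\alpha\beta))\big).$$

The detector translates documents into pairs $(i_t,y_t)_{t\le q}$. It uses a statistic $T(v)$, which depends on these pairs and on a naming $v$, and which we specify in Section 4. Any randomness in $T$ is drawn once, independently of everything else.

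> **Algorithm 1: TailMark**
>
> *Embedding.*
> 1. Draw $\xi\sim\rho_G$, train $\theta=\mathcal T(\xi\circ x)$, and set $p^\xi(\cdot\mid z)=p_\theta(\cdot\mid\xi(z))$.
> 2. Repeat Step 1 until $L_x(p^\xi)\le L_x(p_{\mathcal T(x)})$. Release $(\theta,\xi)$.
>
> *Detection.*
>
> 3. Draw $m=\lfloor1/\alpha\rfloor$ private decoy keys $\xi_1,\dots,\xi_m$ independently by the same procedure.
> 4. Flag the documents if $T(\xi\circ x)>T(\xi_j\circ x)$ for every $j$.

**Quality and Type I error.** Both guarantees hold for every naming and every statistic.

**Proposition 3.2.** *Algorithm 1 terminates almost surely, every released model has loss at most that of the base model, and the test has level $\alpha$. Except with probability $\beta/2$ over $x$, each round of Step 1 is accepted with probability at least $\beta/8$.*

**Remark 3.3.** The proof uses only that the loss is a function of the answers $(p(\cdot\mid x_i))_{i\le M}$. It may be replaced by the reverse KL divergence to an oracle, or by the error on a downstream task.

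**Informal analysis of robustness.** With a few bits per known entity, a model cannot reliably tell known names from unknown ones. Whatever makes it answer correctly on the former also makes it answer on many of the latter. Suppose an attacker could produce many capable models with uncorrelated guesses. Their average would keep the knowledge while the guesses cancel. It would therefore single out the known names far more precisely than the released bits allow. Guesses must thus recur across attacks, and a detector can find them by simulating attacks itself.

## 4 Detection Guarantees

### 4.1 Main Results

An attacker can always discard the model, so we must say what it has to retain. A *benchmark* consists of disjoint sets $S_+,S_-\subset[M]$ of size $K$, a set $B\subset\mathcal Y$, and a number $\gamma\in(0,1]$. For $g:\mathcal X\to\mathbb R$, put
$$\mathrm{mar}_x(g)=\frac1K\sum_{i\in S_+}g(x_i)-\frac1K\sum_{i\in S_-}g(x_i).$$
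A model $p$ *passes* if $\mathrm{mar}_x(p(B\mid\cdot))\ge\gamma$. Equivalently, it has accuracy at least $(1+\gamma)/2$ on a balanced yes/no question about $2K$ entities. Nothing is required of it elsewhere.

**Theorem 4.1 (Unremovability at zero loss).** *Fix an $R$-bit architecture, a trainer, and a benchmark with $K\le R$. Set*
$$\eta=\tfrac14e^{-40R/(\gamma K)},\qquad \Lambda=\log\frac{3}{\eta\delta^2},\qquad d=\Big\lfloor\frac{\gamma\eta K}{8}\Big\rfloor,\qquad q=\Big\lceil\frac{8\Lambda}{\eta^2}\Big\rceil,$$
*and assume $\Lambda\le\eta R/2$. There is a statistic $T$ for Algorithm 1 such that, for every $d$-query attack and every $\mu$ with $\max_i\mu_i\le\eta^2/(96R)$,*
$$\Pr\big[\hat p\text{ passes, and the }q\text{ documents it writes under }\mu\text{ are not flagged}\big]\le\beta.$$
*The probability is over the naming, the keys, the documents, and the coins of both parties.*

When $R/K$ and $\gamma$ are constants, the attacker has $\Omega(R)$ queries and the detector needs $O(\log(1/\alpha\beta))$ documents about rare entities. The statistic depends on neither the attack nor $\mu$.

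We next express this in terms of loss and ordinary traffic. Call the data *Zipfian* if the following hold.

- The frequencies satisfy $w_i\propto i^{-1-a}$ for some $a>0$.
- There are $B$, $\gamma>0$ and $K_0$ such that, for $K_0\le K\le M/2$, the first $2K$ entities split into two halves whose averages of $P_i(B)$ differ by at least $2\gamma$.

The second condition says that entities are not all alike. It holds almost surely for an i.i.d. sequence $P_i$ from any prior that is not a point mass.

**Corollary 4.2.** *For Zipfian data and any $\kappa>0$, there are $c,C>0$, depending only on $a,\gamma,K_0,\kappa,|\mathcal Y|$, with the following property. Let $M\ge CR$ and $\log(1/\alpha\beta)\le cR$. For every $R$-bit architecture and every trainer, TailMark can be run so that:*

1. *It adds at most $Cu^3\log(1/\alpha\beta)$ gates, never increases the loss, and has level $\alpha$.*
2. *For every attack that uses at most $cR$ queries and $cR^{1+a}$ fresh human documents, the probability is at most $\beta$ that $L_x(\hat p)\le\kappa R^{-a}$ and yet*
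$$n=\lceil CR^a\log(1/\alpha\beta)\rceil$$
*documents written by $\hat p$ under $w$ go unflagged.*

Loss $O(R^{-a})$ is attainable with $R$ bits. For example, let the $P_i$ lie in a fixed finite set $\mathcal P$ of full-support distributions, and draw $2^R$ independent uniform maps $\mathcal X\to\mathcal P$ as the architecture. Each map is correct on the first $\lfloor R/(2\log_2|\mathcal P|)\rfloor$ entities with probability at least $2^{-R/2}$. So one of them is correct there except with probability $\exp(-2^{R/2})$, and its loss is $O(R^{-a})$.

### 4.2 Optimality

**Proposition 4.3.** *In the setting of Corollary 4.2, with $C$ large enough, the following hold.*

1. *With probability at least $1-e^{-R}$, every model in the architecture has loss $\Omega(R^{-a})$.*
2. *Suppose $P_i(y)\ge\tau>0$ for all $i,y$. For any $x$, any scheme whose keyed models have loss at most $L$ needs $n\ge\frac{\tau}{2L}\log\frac1{4\alpha}$ documents to reach power $1/2$ at level $\alpha$, even without an attack.*
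3. *Against any level-$\alpha$ scheme, an attack with $O(R)$ queries attains loss at most $\kappa R^{-a}$ and is flagged with probability at most $\alpha$.*

Thus, when the base model has excess loss $L=\Theta(R^{-a})$, the optimal number of documents is $\Theta(\log(1/\alpha)/L)$ for fixed $\beta$ and small $\alpha$. This order is the same whether the watermark may double the excess loss or may not increase it at all.

### 4.3 An Explicit Detector

The exponential in Theorem 4.1 is a worst-case bound on how little a capable model can hallucinate. For the released model, it can be replaced by a measurable quantity. With $Z$ uniform on $\mathcal X$, define
$$\bar p_\theta=\mathbb E_Z\,p_\theta(\cdot\mid Z),\qquad I(\theta)=\mathbb E_Z\,\mathrm{KL}\big(p_\theta(\cdot\mid Z)\,\|\,\bar p_\theta\big).$$
This is the mutual information between a random name and the model's response.

**Theorem 4.4.** *Suppose $p_\theta(y\mid z)\ge\tau>0$ for all $\theta,z,y$. Let $\zeta\in(0,1)$ and $I_0>0$ satisfy*
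$$\max_i\mu_i\le\frac{\tau^4\zeta^2}{R+\log(1/\tau\delta)},\qquad q(I_0-2\zeta)\ge\log\frac1\delta+\log\frac1\tau\cdot\sqrt{2q\log\frac{64}{\beta^2}}.$$
*Use the statistic*
$$T(v)=\sum_{t\le q}\log\frac{p_{\mathcal T(v)}(y_t\mid v_{i_t})}{\bar p_{\mathcal T(v)}(y_t)}.$$
*Then the probability is at most $\beta$ that the released weights have $I(\theta)\ge I_0$ and $q$ documents written by the released model under $\mu$ go unflagged.*

For fixed $\beta$ and small $\zeta,\alpha$, about $\log(1/\alpha)/I_0$ documents on rare entities therefore suffice.

## 5 Conclusion

On long-tailed data with arbitrary names, a memory-efficient model makes errors whose total size is forced but whose location is free. A key can choose that location without increasing the loss. The memory limit that forces these errors also keeps an attacker from separating them from the model's knowledge. In this setting, the room for watermarking that MarkTune attributes to an imperfect base model exists even at the global optimum, and it is of the order of the entire excess loss.

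## A Theorems and Proofs

For functions on $\mathcal X$, the mean $\bar g$, the variance and the covariance are taken under the uniform distribution. We repeatedly use $2^{R+1}\le e^{2R}$ for $R\ge1$.

### A.1 Proof of Proposition 3.1

Stationarity at $\theta_0$ says that $\Phi$ has the same mean under human documents as under documents written by $p_{\theta_0}$. The function $\log(p_{\theta_0}/p_\theta)$ is linear in $\Phi$, up to a term that depends only on the name. This gives the usual Pythagorean identity
$$L_x(p_\theta)-L_x(p_{\theta_0})=\sum_iw_i\,\mathrm{KL}\big(p_{\theta_0}(\cdot\mid x_i)\,\|\,p_\theta(\cdot\mid x_i)\big).$$
Consider the joint law of the key and $n$ documents. Its KL divergence from the case where $p_{\theta_0}$ writes them to the case where $p_{\theta(\xi)}$ does is therefore at most $n\epsilon$. The first case belongs to the null, so Pinsker's inequality finishes the proof. ∎

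### A.2 Proof of Proposition 3.2 and reduction to independent namings

*Step 1: quality.* The circuit of identity gates has positive probability and is accepted, so the loop terminates. The loss bound is the acceptance rule.

*Step 2: level.* Under the null, condition on $x$, the documents and the randomness of $T$. The $m+1$ keys are i.i.d., and at most one has a strictly largest statistic. The probability of flagging is at most $1/(m+1)\le\alpha$.

*Step 3: acceptance.* Put $\ell(v)=L_v(p_{\mathcal T(v)})$, so that $L_x(p^\xi)=\ell(\xi\circ x)$. The acceptance probability is
$$r(x)=\Pr_{\xi\sim\rho_G}[\ell(\xi\circ x)\le\ell(x)].$$
Let $\ell_*$ be the least value with $\Pr[\ell(x)\le\ell_*]\ge\beta/4$. Then $\Pr[\ell(x)<\ell_*]\le\beta/4$. Apply (1) to the indicator of $\{\ell\le\ell_*\}$. By Chebyshev's inequality,
$$\Pr_x\Big[\Pr_\xi[\ell(\xi\circ x)\le\ell_*]<\beta/8\Big]\le64\varepsilon^2/\beta^2\le\beta/4.$$
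Outside these two events, $r(x)\ge\beta/8$. ∎

To analyze power, we use the following *ideal experiment*. The key $\xi\sim\rho_G$ is drawn without the acceptance step, and the attack and documents then proceed as usual. The naming $v=\xi\circ x$ is uniform and independent of $\xi$. Let $v'$ be another uniform naming, independent of everything else.

**Lemma A.1.** *Let $\mathcal E$ be an event determined by $x$, $\xi$ and $\hat p$. Suppose that for some threshold $h$, in the ideal experiment,*
$$\Pr[\mathcal E,\ T(v)\le h]\le\beta^2/32,\qquad \Pr[T(v')>h]\le2\delta.$$
*Then in Algorithm 1, $\Pr[\mathcal E,\text{ not flagged}]\le\beta$.*

*Proof. Step 1: a short decoy key acts like a fresh naming.* Condition on the randomness of $T$ and on $i_1,\dots,i_q$. These are independent of $x$. For each $\mathbf y\in\mathcal Y^q$, let $F_{\mathbf y}:\Omega\to\{0,1\}$ indicate that the statistic exceeds $h$ when the responses are $\mathbf y$. By (1),
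$$\mathbb E_x\max_{\mathbf y}\big|\mathbb E_{\xi'\sim\rho_G}F_{\mathbf y}(\xi'\circ x)-\mathbb EF_{\mathbf y}\big|\le|\mathcal Y|^q\varepsilon\le2\delta.$$
The maximum covers the actual responses, however they depend on $x$. Hence, for an independent $\xi'\sim\rho_G$,
$$\Pr[T(\xi'\circ x)>h]\le\Pr[T(v')>h]+2\delta\le4\delta.$$

*Step 2: restoring the acceptance step.* When $r(x)\ge\beta/8$, each accepted key has density at most $8/\beta$ with respect to $\rho_G$. If the documents are not flagged, then either $T(\xi\circ x)\le h$ or some decoy has statistic above $h$. The first event involves one key, and each of the others involves two. Therefore
$$\Pr[\mathcal E,\text{ not flagged}]\le\frac\beta2+\frac8\beta\cdot\frac{\beta^2}{32}+\frac1\alpha\cdot\frac{64}{\beta^2}\cdot4\delta=\beta.\qquad∎$$

### A.3 Two estimates for random names

**Lemma A.2.** *Let $v$ be uniform on $\Omega$. Suppose a deterministic algorithm makes at most $D$ queries to $v$ and outputs a function $g$ on $\mathcal X$ whose values lie in an interval of length one.*

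*(a) For fixed weights $0\le c_i\le1/H$ with $\sum_ic_i\le1$ and $H\le|\mathcal X|$, and any $t>0$,*
$$\Pr\Big[\Big|\sum_ic_i(g(v_i)-\bar g)\Big|>t+2D/H\Big]\le2e^{-2Ht^2}.$$

*(b) If $D\le\gamma K/4$ and $0<s<1$, then*
$$\Pr\big[\operatorname{Var}(g)\le s,\ \mathrm{mar}_v(g)\ge\gamma/2\big]\le2e^{2K}s^{\gamma K/8}.$$

*Proof.* We may assume $D<|\mathcal X|$, since otherwise (a) is trivial and (b) does not apply. Condition on the query transcript. This fixes $g$ and the names of a set $U$ of at most $D$ entities. The other entities are mapped by a uniform injection into a set $\mathcal X'$ that omits at most $D$ names. Let $g_0$ be the mean of $g$ on $\mathcal X'$.

Values sampled without replacement are negatively associated. In particular, the expectation of a product of nonnegative increasing functions of distinct samples is at most the product of their expectations [19]. Applying this to $g$ or $-g$ gives, for nonnegative weights $c_i$, real $\lambda$, and $Z$ uniform on $\mathcal X'$,
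$$\mathbb E\exp\Big(\lambda\sum_{i\notin U}c_i(g(v_i)-g_0)\Big)\le\prod_{i\notin U}\mathbb E\,e^{\lambda c_i(g(Z)-g_0)}. \tag{2}$$

*(a)* Replacing $\bar g$ by $g_0$ changes the sum by at most $D/|\mathcal X|\le D/H$. The terms in $U$ contribute at most $D/H$. Since $\sum_ic_i^2\le1/H$, inequality (2) and Hoeffding's lemma show that the remaining sum exceeds $t$ in absolute value with probability at most $2e^{-2Ht^2}$.

*(b)* Suppose $\operatorname{Var}(g)\le s$. Since $D\le|\mathcal X|/2$, the variable $X=\pm(g(Z)-g_0)$ has mean zero, variance at most $2s$, and $|X|\le1$. For $\lambda=\log(1/s)$,
$$\mathbb Ee^{\lambda X}\le1+2s(e^\lambda-1-\lambda)\le e^2.$$
Now write
$$K\,\mathrm{mar}_v(g)=\sum_{i\in S_+}(g(v_i)-g_0)+\sum_{i\in S_-}(g_0-g(v_i)).$$
The terms in $U$ contribute at most $\gamma K/4$. If the margin is at least $\gamma/2$, one of the two sums, restricted to entities outside $U$, is at least $\gamma K/8$. By (2) and Markov's inequality, each possibility has probability at most $e^{2K}e^{-\lambda\gamma K/8}$. ∎

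### A.4 Capable derivatives share their errors

Use the parameters of Theorem 4.1, and put $k=\lceil1/\eta\rceil$ and $J=\lceil k/\delta\rceil$. Since $k\le2/\eta$,
$$kd\le\gamma K/4,\qquad k\Lambda\le R,\qquad J+1\le\delta e^{\Lambda}. \tag{3}$$

A *procedure* $\mathsf A$ is a deterministic algorithm that receives any $\theta\in\Theta$, makes at most $d$ queries to a naming $v$, and outputs a function $\mathcal X\to[0,1]$. Write $\mathsf A(v)$ for its output when $\theta=\mathcal T(v)$.

**Lemma A.3.** *Let $v$ be uniform and let $\mathsf A_1,\dots,\mathsf A_k$ be procedures. The probability that their outputs $\mathsf A_j(v)$ all have margin at least $\gamma/2$ and have pairwise covariances below $2\eta$ is at most $e^{-R}$.*

*Proof.* On this event, the average $g$ of the outputs has margin at least $\gamma/2$, and
$$\operatorname{Var}(g)\le\frac1{4k}+2\eta\le4\eta.$$
For each fixed $\theta$, running all $k$ procedures on $\theta$ and averaging is an algorithm with at most $kd\le\gamma K/4$ queries. Lemma A.2(b) and a union bound over $\theta$ bound the probability by
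$$2^{R+1}e^{2K}(4\eta)^{\gamma K/8}=2^{R+1}e^{2K-5R}\le e^{-R}.\qquad∎$$

A *panel* is a $J$-tuple of procedures. The next lemma gives one random panel that works against every attack.

**Lemma A.4.** *There is a distribution on panels such that, for a panel drawn independently of a uniform $v$, every procedure $\mathsf A$ satisfies*
$$\Pr\Big[\mathrm{mar}_v(\mathsf A(v))\ge\gamma,\ \max_{j\le J}\operatorname{Cov}(\mathsf A(v),\mathsf A_j(v))<\eta\Big]\le2\delta.$$

*Proof. Step 1: a finite game.* Restrict for now to procedures whose outputs take values in multiples of $\eta$. As decision trees, there are finitely many. One player chooses a procedure $\mathsf A_0$ and the other chooses a panel. The first player's payoff is
$$\Pr_v\Big[\mathrm{mar}_v(\mathsf A_0(v))\ge\gamma/2,\ \max_{1\le j\le J}\operatorname{Cov}(\mathsf A_0(v),\mathsf A_j(v))<2\eta\Big].$$

*Step 2: answering a known attack.* Given any mixed strategy of the first player, draw $\mathsf A_0,\mathsf A_1,\dots,\mathsf A_J$ independently from it. Call an index *isolated* if its output has margin at least $\gamma/2$ and covariance below $2\eta$ with each of the other $J$ outputs.

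Any $k$ isolated indices realize the event of Lemma A.3. By (3), the probability that there are at least $k$ of them is at most
$$(J+1)^ke^{-R}\le\delta^ke^{k\Lambda-R}\le\delta.$$
By exchangeability,
$$\Pr[0\text{ is isolated}]=\frac{\mathbb E[\text{number of isolated indices}]}{J+1}\le\frac k{J+1}+\delta\le2\delta.$$
Every mixed attack thus has a response with payoff at most $2\delta$. By von Neumann's minimax theorem, a single mixed panel holds every procedure in the game to this payoff.

*Step 3: rounding.* Round the output of an arbitrary procedure down to multiples of $\eta$. Its margin changes by at most $\eta\le\gamma/2$. Its covariance with any $[0,1]$-valued function changes by at most $\eta$. The event in the lemma therefore implies the payoff event for the rounded procedure. ∎

### A.5 Proof of Theorem 4.1

Draw a panel from Lemma A.4. Let $\psi_j^v=\mathsf A_j(v)-\overline{\mathsf A_j(v)}$, and define
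$$T(v)=\max_{j\le J}\ \frac1q\sum_{t\le q}\psi_j^v(v_{i_t})\,\mathbf 1\{y_t\in B\}.$$
We verify the hypotheses of Lemma A.1 with $h=\eta/2$ and $\mathcal E=\{\hat p\text{ passes}\}$.

Put $H=96R/\eta^2$. Since $\mu_i\le1/H$, we have $H\le M\le|\mathcal X|$. Also $4d/H\le\eta/8$. Consider applying Lemma A.2(a) with $t=\eta/8$ and $D\le2d$, once for each $\theta\in\Theta$ and $j\le J$. By (3), all the deviations are at most $\eta/4$, except with probability
$$2^{R+1}Je^{-H\eta^2/32}=2^{R+1}Je^{-3R}\le Je^{-R}\le\delta. \tag{4}$$

*Step 1: the attack is a procedure.* In the ideal experiment, condition on $\xi$ and the attacker's coins. The naming $v$ remains uniform. A query to $x=\xi^{-1}\circ v$ can be answered with one query to $v$. The attack therefore defines a procedure with output
$$\varphi(z)=\hat p(B\mid\xi^{-1}(z)).$$
We have $\varphi(v_i)=\hat p(B\mid x_i)$, so $\mathcal E$ is the event $\mathrm{mar}_v(\varphi)\ge\gamma$. By Lemma A.4, outside an event of probability $2\delta$, the event $\mathcal E$ implies $\overline{\psi_j^v\varphi}\ge\eta$ for some $j$.

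*Step 2: the true key scores high.* Fix the panel. Each centered panel output takes values in an interval of length one containing zero. The same holds after multiplying it by a $[0,1]$-valued function. For each fixed $\theta$ and $j$, its product with the attack's output is computed with at most $2d$ queries.

Apply (4) to these products with $c_i=\mu_i$. Except with probability $\delta$, the index $j$ from Step 1 satisfies
$$\sum_i\mu_i\,\psi_j^v(v_i)\,\varphi(v_i)\ge3\eta/4.$$
Conditional on everything but the documents, the left side is the mean of the i.i.d. summands in the $j$-th average defining $T(v)$. By Hoeffding's inequality, that average is at most $\eta/2$ with probability at most $e^{-q\eta^2/8}\le\delta$. Altogether,
$$\Pr[\mathcal E,\ T(v)\le\eta/2]\le4\delta\le\beta^2/32.$$

*Step 3: a fresh naming scores low.* Condition on $x$, $\hat p$ and the panel, and put $c_i=\mu_i\,\hat p(B\mid x_i)$. These weights are independent of $v'$. Apply (4) to the panel outputs on $v'$. Except with probability $\delta$,
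$$\sum_ic_i\,\psi_j^{v'}(v'_i)\le\eta/4\qquad\text{for all }j.$$
These are the conditional means of the $J$ averages defining $T(v')$. Hoeffding's inequality and (3) give
$$\Pr[T(v')>\eta/2]\le\delta+Je^{-q\eta^2/8}\le2\delta.$$
Lemma A.1 now proves the theorem. ∎

### A.6 Proof of Corollary 4.2

Write $w_i=i^{-1-a}/Z_a$, where $1\le Z_a\le1+1/a$.

*Step 1: low loss implies passing.* Choose $c_1\in(0,1]$ with $\kappa(1+1/a)(2c_1)^a\le\gamma^2/2$, and let $K=\lfloor c_1R\rfloor$. The assumption $\log4\le\log(1/\alpha\beta)\le cR$ ensures $K\ge\max(K_0,1)$ when $c$ is small. Take $S_\pm$ from the Zipfian condition, with $S_+$ the half with the larger average.

If $L_x(p)\le\kappa R^{-a}$, the average KL divergence over the first $2K$ entities is at most
$$\frac{\kappa R^{-a}}{2Kw_{2K}}=\kappa Z_a(2K/R)^a\le\gamma^2/2.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\gamma/2$. The margin of $p$ is therefore at least $2\gamma-\gamma$, and $p$ passes.

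We use Theorem 4.1 with $\beta/3$ in place of $\beta$. Here $\eta=\Theta(1)$, $d=\Theta(R)$ and $q=O(\log(1/\alpha\beta))$. The condition $\Lambda\le\eta R/2$ holds for small $c$. Part 1 follows from the choice of $G$ and Proposition 3.2.

*Step 2: ordinary traffic contains rare entities.* Let $H'=\lceil2^{1+a}\cdot96R/\eta^2\rceil$, and take $C$ large enough that $M\ge2H'$. Let $\mu$ be $w$ conditioned on $H'<i\le2H'$. Then $\max_i\mu_i\le\eta^2/(96R)$, and this range has $w$-mass $w_*=\Omega(R^{-a})$.

The detector uses the first $q$ documents from this range, and does not flag if there are fewer. This selection ignores the key, so it preserves the level. In an infinite stream, the selected documents are distributed as $q$ documents written under $\mu$. For $n\ge2q/w_*$, the Chernoff bound shows that they all occur among the first $n$, except with probability $e^{-q/4}\le\beta/3$.

*Step 3: human documents cost few queries.* The attacker can simulate a human document by drawing $i\sim w$ and $y\sim P_i$ and querying $x_i$. Repeated entities need no new query, so entities with $i\le d/3$ cost at most $d/3$ queries in total.

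The number of remaining documents is binomial with mean $cR^{1+a}\cdot O(R^{-a})$, which is at most $d/6$ for small $c$. It exceeds $d/3$ with probability at most $e^{-d/18}\le\beta/3$. The attacker's own $cR$ queries also number at most $d/3$. Thus the attack agrees with a $d$-query attack except with probability $\beta/3$. Adding the three error probabilities proves part 2. ∎

### A.7 Proof of Proposition 4.3

*Part 1.* Take the Zipfian split with $K=\max(K_0,\lceil8R/\gamma^2\rceil)$. For each $\theta$, apply Lemma A.2(a) to $p_\theta(B\mid\cdot)$ on each half, with $D=0$, $H=K$ and $t=\gamma/2$. Except with probability $2^{R+2}e^{-K\gamma^2/2}\le e^{-R}$, every model has margin at most $\gamma$.

Each model's average total variation error on the first $2K$ entities is then at least $\gamma/2$. By Pinsker's inequality, its loss is at least $\gamma^2Kw_{2K}=\Omega(R^{-a})$.

*Part 2.* For any $p\in\Delta(\mathcal Y)$,
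$$\mathrm{KL}(p\,\|\,P_i)\le\chi^2(p\,\|\,P_i)\le\frac{\|p-P_i\|_2^2}{\tau}\le\frac{\|p-P_i\|_1^2}{2\tau}\le\frac{\mathrm{KL}(P_i\,\|\,p)}{\tau}.$$
The joint law of the key and $n$ watermarked documents thus has divergence at most $nL/\tau$ from that of the key and $n$ human documents. By data processing, a test with level $\alpha$ and power $1/2$ requires divergence at least $\frac12\log\frac1\alpha-\log2$.

*Part 3.* Query the names of the first $\min(M,\lceil C'R\rceil)$ entities. Answer with $P_i$ on these names and uniformly elsewhere. The loss is at most $(C'R)^{-a}\log|\mathcal Y|/a$, which is at most $\kappa R^{-a}$ for a large constant $C'$. This model depends only on $x$, so its documents belong to the null. ∎

### A.8 Proof of Theorem 4.4

We apply Lemma A.1 with $h=q\zeta+\log(1/\delta)$ and $\mathcal E=\{I(\theta)\ge I_0\}$. Put $H=(R+\log(1/\tau\delta))/(\tau^4\zeta^2)$. We use Lemma A.2(a) with $D=0$ and $t=\tau^2\zeta$. Since $|\mathcal Y|\le1/\tau$, a union bound over weights and responses costs at most
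$$2^{R+1}\tau^{-1}e^{-2H\tau^4\zeta^2}\le\delta.$$

*Step 1: the true key.* Apply the lemma to $g(z)=\tau\,\mathrm{KL}(p_\theta(\cdot\mid z)\,\|\,\bar p_\theta)\in[0,1]$ with $c_i=\mu_i$. Except with probability $\delta$, each summand of $T(v)$ has conditional mean at least $I(\theta)-\zeta$. The summands lie in $[-\log(1/\tau),\log(1/\tau)]$. Hoeffding's inequality and the assumption on $q$ give
$$\Pr[\mathcal E,\ T(v)\le h]\le\delta+\beta^2/64\le\beta^2/32.$$

*Step 2: a fresh naming.* Condition on $x$ and $\xi$, and let $\theta'=\mathcal T(v')$. For each $y$, apply the lemma to the functions $p_\theta(y\mid\cdot)$, $\theta\in\Theta$, with $c_i=\mu_i\,p^\xi(y\mid x_i)$. Except with probability $\delta$,
$$\sum_y\sum_i\mu_i\,p^\xi(y\mid x_i)\,\frac{p_{\theta'}(y\mid v'_i)}{\bar p_{\theta'}(y)}\le1+\frac{|\mathcal Y|\,\tau^2\zeta}{\tau}\le1+\zeta.$$
On this event, the conditional expectation of $e^{T(v')}$ is at most $e^{q\zeta}$. Markov's inequality gives $\Pr[T(v')>h]\le2\delta$, and Lemma A.1 applies. ∎

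## B Limitations and Future Directions

**Data and attacks.** Uniformly random names are an idealization, and the signal appears only in text about rare entities. The attacked model is assumed to answer prompts independently. An attacker who already knows which $\Theta(R)$ names are frequent is outside the theorem and could abstain on all others. We have not run experiments.

**Constants.** The bounds in Theorem 4.1 deteriorate exponentially in $R/K$. TailMark needs some restriction on this ratio. If $R\ge2Ku$, the trainer may store the benchmark names in full, and an attacker can then build a passing model that does not depend on the key. We do not prove that gradient-trained transformers achieve bounded $R/K$. Proposition 3.2 and Theorem 4.4 do not require it.

**Computation.** TailMark adds a circuit to the model, requires training on renamed data, and calibrates its test with about $1/\alpha$ decoy models. The universal panel comes from the minimax theorem, and we give no efficient way to find it. For a specified attack, the proof of Lemma A.4 shows that $J$ independent simulations of that attack suffice. It remains open to construct an efficient universal detector, and to obtain the same guarantees by fine-tuning an existing checkpoint.
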